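# Few Triangles Suffice: Near-Linear Dual Certificates for Multicut

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing solvers for the multicut (correlation clustering) problem obtain lower bounds by triangulating conflicted cycles and storing Lagrange multipliers for every triangle. We study how many triangles are needed to reach a $1-\varepsilon$ fraction of the bound of the full cycle relaxation, and prove three results. (1) On every graph with $m$ edges and arbitrary costs, $m(\log m)^{O(\log(1/\varepsilon))}$ triangles suffice. This is near-linear for every fixed accuracy, however long the relevant cycles are. (2) For $1/m\le\varepsilon\le(\log\log m)^{-2}$ the worst-case number is $m(1/\varepsilon)^{\Theta(\kappa)}$, where $\kappa=2+\lceil\log(\log m/\log(1/\varepsilon))\rceil$. In particular, no bound of the form $m\cdot\mathrm{poly}(\log m,1/\varepsilon)$ holds. (3) For fixed $\varepsilon$ and polynomially bounded capacities, every feasible undirected $k$-commodity flow problem has a certificate of feasibility up to a factor $1+\varepsilon$ whose size is near-linear in $m+k$. An explicit flow can have size $\Omega(mk)$.

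## 1. Introduction

The multicut problem [8], or correlation clustering [5], asks for a partition of a graph that agrees as well as possible with attractive and repulsive edge costs. Its standard lower bound is the cycle relaxation, which also underlies the logarithmic approximation for general graphs [9].

Large-scale solvers represent this relaxation by triangles. They find conflicted cycles, triangulate them with chords of cost zero, and pass messages between edges and triangles [1, 21]. The number of triangles determines the memory, the work per pass and the size of the resulting certificate. The GPU solver RAMA of Abbas and Swoboda [1] shows both sides of this trade-off. Its authors suggest that longer cycles would improve its solutions, yet with cycles of length five its dual solver already exhausts the memory on their largest instances.

Is a strong bound compatible with near-linear memory at all? An optimal dual solution packs up to $m$ cycles of length up to $n$, so direct triangulation gives only $O(mn)$ triangles. With unit costs one can sample the cycles. With general costs this fails, because many light cycles can run through the same heavy edges. Such cycles must be rerouted so that they share chords, and almost no capacity may be lost in doing so.

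We show that this is always possible. Our contribution has three parts.

- ***Upper bound:* Near-Linear Certificates.** For every fixed $\varepsilon$, some set of $m\,\mathrm{polylog}(m)$ triangles gives a $1-\varepsilon$ fraction of the cycle bound. The number does not depend on the costs.
- ***Lower bound:* The Price of Accuracy.** Our bound is optimal up to the constant in the exponent once $\varepsilon\le(\log\log m)^{-2}$. At $\varepsilon=1/\log m$ the answer is $m\cdot2^{\Theta((\log\log m)^2)}$. The exact optimum can require $m^{1+\Omega(1)}$ triangles.
- ***Flows:* Compact Multicommodity Routing.** The upper bound is a theorem about arbitrary undirected multicommodity flows. It gives certificates of near-linear size at any fixed accuracy.

The upper bound is an existence result. We do not claim that the triangles can be found in near-linear time.

## 2. Related Work

**Triangle-based relaxations:** Triangulating a cycle preserves its cycle inequalities [8]. The solvers [1, 21] add triangles greedily, as do tightening methods for graphical models [17, 20]. Lange et al. [16] work directly with packings of conflicted cycles. We know of no near-linear bound on the number of triangles needed, even for a constant fraction of the cycle bound.

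**Implicit multicommodity flows:** Haeupler et al. [12] compute implicit flows of size $(m+k)^{1+\delta}$ with a constant approximation factor that depends on $\delta$. They note that before their work even the existence of constant-approximate representations of size $o(mk)$ was unknown. The flow shortcuts of [13] have length slack $1+\varepsilon$ and lose $n^{o(1)}$ factors in congestion and number of steps. These are the closest earlier results, and an $m^{1+o(1)}$ bound may well follow from [13]. Both papers give fast algorithms and rely on length-constrained expander decompositions. We use no expander decomposition, and obtain polylogarithmic overhead.

**Spanners and hopsets:** Our hierarchy of centres adapts the superclustering of Elkin and Peleg [11]; see also [10, 15, 22]. At near-linear size these constructions have additive error or hop bound $(\log\log n/\varepsilon)^{O(\log\log n)}$. They serve one length function and ignore congestion. We need one set of chords for all length functions, and the chords must themselves be derived from other chords. Our hard graphs are a simplified form of the hierarchy of Abboud, Bodwin and Pettie [3], which builds on [2, 14]. We combine them with the substring count used for grammar lower bounds [7].

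**Other tools:** We use the sample compression argument of Littlestone and Warmuth [19] and the entropy argument of totally corrective boosting [23].

## 3. Method

Let $G=(V,E)$ have at most $m$ edges and no isolated nodes, so $n=|V|\le2m$. Costs $c\in\mathbb R^E$ divide the edges into attractive edges $E^+$ and repulsive edges $E^-$. Subtracting the trivial lower bound $\sum_{e\in E^-}c_e$ from the multicut objective $\langle c,y\rangle$ gives the weight of disagreements
$$\mathrm{dis}(y)=\sum_{e\in E^+}c_ey_e+\sum_{e\in E^-}|c_e|(1-y_e).$$

**Definition 1 (Triangle Relaxation).** A *triangle* is any set of three nodes. For a set $T$ of triangles, let $\mathcal Y_T$ be the cone of nonnegative vectors $y$, indexed by unordered node pairs, that satisfy the three triangle inequalities of each member of $T$. We put $y_{uu}=0$ and
$$\mathrm{LP}(T)=\min\{\mathrm{dis}(y):y\in\mathcal Y_T,\ y\le1\}.$$
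Taking all triangles gives the value $\mathrm{LP}$ of the cycle relaxation. Let $\tau(m,\varepsilon)$ be the least number such that every instance with at most $m$ edges has a set $T$ of at most that size with $\mathrm{LP}(T)\ge(1-\varepsilon)\mathrm{LP}$.

The triangle and box inequalities describe the convex hull of the five multicuts of a triangle. Hence $\mathrm{LP}(T)$ is exactly the best bound of the Lagrange decomposition in [1] with triangle set $T$, after the same subtraction.

Throughout, $1/m\le\varepsilon\le1/2$, logarithms are binary unless marked, and
$$\kappa=2+\left\lceil\log\frac{\log m}{\log(1/\varepsilon)}\right\rceil .$$
Note that $\log m\le(1/\varepsilon)^{O(\kappa)}\le(\log m)^{O(\log(1/\varepsilon))}$.

**Theorem 2.**

(a) $\tau(m,\varepsilon)\le m(1/\varepsilon)^{O(\kappa)}$.

(b) *If $m$ is sufficiently large and $\varepsilon\le(\log\log m)^{-2}$, then* $\tau(m,\varepsilon)\ge m(1/\varepsilon)^{\Omega(\kappa)}$.

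Below we reduce (a) to a statement about flows. We then compress all but a small part of a flow, and recurse on that part. Part (b) is proved in Section 4. For the upper bounds we may divide $\varepsilon$ and multiply $m$ by a constant. We therefore assume that $\varepsilon$ is below a small absolute constant, and allow errors of $O(\varepsilon)$.

### 3.1. From Conflicted Cycles to Flows

A *demand* $D$ is a nonnegative vector on node pairs. It is *routable in* capacities $g$ if some multicommodity flow sends $D_{uv}$ units between each pair $uv$ and puts load at most $g_e$ on each edge $e$. We also regard $g$ as a vector on node pairs.

**Definition 3 (Domination).** We write $D\preceq_TD'$ if $\langle D,y\rangle\le\langle D',y\rangle$ for all $y\in\mathcal Y_T$.

Such relations can be scaled, added and composed, taking the union of the triangle sets. By Farkas' lemma, each is certified by $3|T|$ nonnegative multipliers, which can be checked with linearly many arithmetic operations. A multiplier says how much capacity of $uw$ and $wv$ is converted into capacity of $uv$. By flow duality, $D\preceq_Tg$ implies that $D$ is routable in $g$.

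**Theorem 4.** *Let a graph have at most $m$ edges, with capacities $g_e\in[1,m^{O(1)}]$. Let $D$ be a demand with $k$ pairs that is routable in $g$. Then $D\preceq_T(1+\varepsilon)g$ for a set $T$ of at most $(m+k)(1/\varepsilon)^{O(\kappa)}$ triangles.*

*Proof of Theorem 2(a).* A cycle is *conflicted* if it has exactly one repulsive edge. $\mathrm{LP}$ equals the maximum weight of a fractional packing of conflicted cycles under the capacities $|c_e|$ [16]. Indeed, the cycle inequalities make every packing a lower bound. Conversely, let $x$ solve the dual covering program. The $x$-distance in $(V,E^+)$, truncated at one, has objective at most that of $x$.

Assume $\mathrm{LP}>0$ and take a basic optimal packing, which has at most $m$ cycles. Discard the cycles of weight below $\varepsilon\mathrm{LP}/m$. Let $g$ and $D$ be the remaining loads on $E^+$ and $E^-$. Then $D$ is routable in $g$ and $\|D\|_1\ge(1-\varepsilon)\mathrm{LP}$. The positive entries of $g$ differ by a factor of at most $m/\varepsilon\le m^2$, so Theorem 4 applies after scaling. For $y\in\mathcal Y_T$ with $y\le1$ we get
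$$(1+\varepsilon)\,\mathrm{dis}(y)\ge(1+\varepsilon)\langle g,y\rangle+\langle D,1-y\rangle\ge\|D\|_1 .$$
Hence $\mathrm{LP}(T)\ge(1-2\varepsilon)\mathrm{LP}$. ∎

### 3.2. Chords & Short Routes

We work in the setting of Theorem 4. Fix a penalty $K=C_1\log^3m/\varepsilon$, with $C_1$ a large constant, and an integer $\beta=(1/\varepsilon)^{O(\kappa)}$ specified in the Appendix.

**Definition 5 (Routes).** Let $\mathcal C$ be a set of node pairs, called *chords*. An *item* is an edge, a chord, or a simple path of the graph. A path used as an item is called *raw*. A *route* for $uv$ is a sequence of at most $\beta$ items that form a walk from $u$ to $v$.

Consider the linear system with a nonnegative variable for every route of every demand pair, and for every route of every chord. Its constraints are:

1. The routes of a demand pair $uv$ have total weight $D_{uv}$.
2. The routes of a chord have total weight equal to the weight with which that chord occurs as an item.

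The *penalized load* of an edge is the weight with which it occurs as an item, plus $K$ times the weight of the raw paths through it. For lengths $\ell\ge0$, let $F_{\mathcal C}(\ell)$ be the minimum inner product of $\ell$ with the penalized load of a solution. This function is continuous, concave, homogeneous and nondecreasing in $\ell$. Adding chords cannot increase it.

For a probability vector $q$ on the edges, write $q/g$ for the lengths $q_e/g_e$. The main step of the proof says that few chords serve a whole neighbourhood of length functions.

**Lemma 6.** *Put $\gamma=\varepsilon/K^2$. For every probability vector $q^0$ there is a set $\mathcal C$ of $m(1/\varepsilon)^{O(\kappa)}$ chords such that $F_{\mathcal C}(q/g)\le1+C_0\varepsilon$ whenever $\|q-q^0\|_1\le\gamma$. Here $C_0$ is an absolute constant.*

The proof is in the Appendix. The chords join the ends of randomly sampled subpaths of the flow. At each length scale, a typical subpath can be replaced by a sampled chord and short detours. The exception is a scale at which one of its ends has a crowded neighbourhood, and each node has fewer than $\kappa$ such scales.

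**Lemma 7.** *There are a triangle set $T$ and a demand $D'$ routable in $2g/K$ such that*
$$D\preceq_T(1+2C_0\varepsilon)g+D'.$$
*Both $|T|$ and the number of pairs of $D'$ are at most $(m+k)(1/\varepsilon)^{O(\kappa)}$.*

*Proof.* Start with $\mathcal C=\varnothing$. The probability vectors $q$ with $F_{\mathcal C}(q/g)\ge1+2C_0\varepsilon$ form a compact convex set. While this set is nonempty, let $q^0$ be its point of maximum entropy and add the chords of Lemma 6.

The next such point lies in the previous set, at distance more than $\gamma$ from $q^0$. Entropy with natural logarithms is $1$-strongly concave in the $\ell_1$-norm, so it drops by at least $\gamma^2/2$. The process therefore stops after $O(\gamma^{-2}\log m)$ steps, with $|\mathcal C|\le m(1/\varepsilon)^{O(\kappa)}$.

By linear programming duality, the system now has a solution with penalized load at most $(1+2C_0\varepsilon)g$. A basic solution of the system with these load constraints uses at most $k+|\mathcal C|+m$ routes. Triangulate each by a fan from its first node, using at most $\beta$ triangles.

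For $y\in\mathcal Y_T$, the $y$-value of the ends of a route is at most the sum of the $y$-values of the ends of its items. Sum these inequalities with the weights of the routes. The chords cancel, leaving the edges and the raw paths. Let $D'$ consist of the ends of the raw paths, with their weights. These paths route $D'$ in $2g/K$. ∎

### 3.3. Recursive Removal of Raw Paths

The leftover $D'$ has small congestion, but it may have more pairs than $D$. We spend some of the spare congestion to reduce their number.

**Lemma 8.** *Let $D$ have $k$ pairs, each within a connected component. Then $D\preceq_T\|D\|_1\,g$ with $|T|=O(m\log m+k)$.*

*Proof.* Take a centroid decomposition of a spanning forest. For each subtree with centroid $z$ and each of its nodes $v$, add the triangle formed by $z$, $v$ and the next node from $v$ towards $z$. For each demand pair $uv$, add $\{u,z,v\}$, where $z$ is the first centroid chosen on its forest path. Omit degenerate triangles. Now $y_{uv}$ is at most the $y$-length of that path, and $g\ge1$. ∎

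**Lemma 9.** *Let $D$ have $k$ pairs and be routable in $g$. Then $D\preceq_TD'$, where $|T|\le(m+k)\log^{O(1)}m$, and $D'$ has $O(m\log^2m)$ pairs and is routable in $O(\log^3m)\,g$.*

*Proof.* We use two published results. Every weighted graph has a weighted subgraph with $O(n\log n)$ edges that preserves all cuts within a factor two [6]. If the demand across each cut is at most its capacity, then the demand is routable with congestion $O(\log n)$ [4, 18].

View $D$ as a weighted graph and let $W$ be such a sparsifier. Then $D$ is routable in $O(\log m)W$, and $W$ is routable in $O(\log m)D$. So $O(\log m)W$ is routable in $O(\log^2m)g$.

The singleton cuts give $\|W\|_1\le2\|D\|_1$. Hence the paths routing $D$ in $W$ have $O(\log m)$ edges on average, and half of the weight travels on paths with $O(\log m)$ edges. Passing to a basic solution, this half uses $O(k+m\log m)$ such paths. Triangulate them by fans.

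Repeat on the remaining demand. After $O(\log m)$ rounds its weight is at most one, and Lemma 8 dominates it by $g$. Let $D'$ be the sum of $g$ and the scaled sparsifiers. ∎

*Proof of Theorem 4.* Apply Lemma 7, and then Lemma 9 to $KD'/2$. For large $C_1$ this gives
$$D\preceq_T(1+2C_0\varepsilon)g+\varepsilon D_1,$$
where $D_1$ has $O(m\log^2m)$ pairs and is routable in $g$. Iterating $j$ times yields
$$D\preceq_T\frac{1+2C_0\varepsilon}{1-\varepsilon}\,g+\varepsilon^jD_j .$$
Since $\|D_j\|_1\le\|g\|_1\le m^{O(1)}$, some $j=O(\log m)$ gives $\|\varepsilon^jD_j\|_1\le\varepsilon$. Lemma 8 dominates this term by $\varepsilon g$. ∎

## 4. Hard Instances

We construct paths that share edges but never share a *turn*, meaning an unordered pair of consecutive edges. A nearly optimal triangle set must reproduce many of their turns, and each triangle accounts for at most three.

**Graphs.** Fix integers $r\ge2$ and $h\ge1$, and put $b=2r-1$. We define graphs $\Gamma_0,\dots,\Gamma_h$. The graph $\Gamma_j$ has input ports and output ports, each indexed by $[p_j]$. It also has a set $\Pi_j$ of *critical* input-output pairs, each with a *canonical path*.

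Let $p_0=(3r)^h$. The graph $\Gamma_0$ is one node, which serves as every port, and $\Pi_0=[p_0]^2$.

For $\Gamma_{j+1}$, put $q=rp_j^2+1$ and $p_{j+1}=q^4$. Its *sites* are the pairs $(t,x)$ with $0\le t\le2r$ and $x\in\mathbb Z_q^4$. The sites with $t=0$ and $t=2r$ are single nodes, and are the input and output ports. Every other site is a copy of $\Gamma_j$. For $1\le t\le2r$, each $x$ and each $a\in[p_j]$, add a *connector* of layer $t$, with label $a$ and length $b^j$, as follows.

- For odd $t$ it joins the sites $(t-1,x)$ and $(t,x+(a,a^2,0,0))$. It meets a copy of $\Gamma_j$ at input port $a$.
- For even $t$ it joins the sites $(t-1,x)$ and $(t,x+(0,0,a,a^2))$. It meets a copy of $\Gamma_j$ at output port $a$.

For each $x$ and $(a,a')\in\Pi_j$, a canonical path starts at $(0,x)$ and takes the labels $a,a',a,a',\dots$. It crosses $b$ copies of $\Gamma_j$ along the canonical path of $(a,a')$, alternately forwards and backwards. Its ends form a critical pair, and they determine $x,a,a'$.

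A canonical path of $\Gamma_j$ has length $L_j=2rjb^{j-1}$. It makes $b^j$ turns at copies of $\Gamma_0$, which we call its *canonical turns*. A site and a pair $(a,a')$ in it determine the enclosing canonical path. Applying this upwards from $\Gamma_0$ shows that different canonical paths of $\Gamma_h$ have no canonical turn in common.

**Lemma 10.** *For $j\ge1$, every walk in $\Gamma_j$ between an input and an output port has length at least $L_j$. If its ends are critical and its length is $L_j+z$, it misses at most $bz/2$ of their canonical turns.*

*Proof.* Use induction. The walk uses all $2r$ connector layers, and crosses a copy of $\Gamma_{j-1}$ between each two consecutive layers. This gives the bound $L_j$.

If it uses more than $2r$ of these connectors, it uses at least $2r+2$. Then $z\ge2b^{j-1}$, so $bz/2\ge b^j$ and there is nothing to prove.

Otherwise its odd labels satisfy $\sum a_i=ra$ and $\sum a_i^2=ra^2$. These hold over the integers, since all sums are below the modulus. Thus $\sum(a_i-a)^2=0$, and likewise for the even labels. For $j=1$ the walk is the canonical path. For $j>1$ it joins the canonical ports in each canonical copy. The excess lengths in these copies sum to $z$, and induction applies. ∎

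**Instances.** Put $M_j=|E(\Gamma_j)|+p_j$. We have $M_{j+1}\le3rq^4M_j$ and $|\Pi_{j+1}|=q^4|\Pi_j|$. By the choice of $p_0$, it follows that $|\Pi_h|\ge M_h$.

Choose $M_h$ critical pairs and join each by an edge of cost $-1$. Give each edge of $\Gamma_h$ a cost equal to the number of chosen canonical paths through it, and delete the unused edges.

Suppose that
$$8rh\varepsilon\le1\qquad\text{and}\qquad25^h\le\frac{\log m}{\log(1/\varepsilon)}.\tag{1}$$
Since $p_{j+1}\le p_j^{12}$, the number of edges is at most
$$2M_h\le2p_h^2\le2(3r)^{2h\cdot12^h}\le(1/\varepsilon)^{25^h}\le m .$$
Take $\lfloor m/(2M_h)\rfloor$ disjoint copies. The resulting instance has at most $m$ edges, of which $k\ge m/4$ are repulsive. Its canonical cycles form a packing, so $\mathrm{LP}\ge k$.

**Lemma 11.** *Under (1), $\tau(m,\varepsilon)\ge m\,b^h/48$.*

*Proof.* Let $\mathrm{LP}(T)\ge(1-\varepsilon)k$. Call each attractive edge a *derivable* walk. If $\{u,w,v\}\in T$, call the concatenation of derivable walks from $u$ to $w$ and from $w$ to $v$ derivable as well. Let $d(uv)$ be the least length of a derivable walk, or infinity if there is none. The vector
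$$y=\min\{1,(1-2\varepsilon)d/L_h\}$$
lies in $\mathcal Y_T$.

Call a repulsive edge *good* if $y_e<1$. The attractive edges contribute at most $(1-2\varepsilon)k$ to $\mathrm{dis}(y)$. By Lemma 10, each good edge contributes at most $2\varepsilon$. So at least $k/2$ edges are good.

A good edge has $d\le L_h+4\varepsilon L_h$. Its shortest derivable walks therefore miss at most $2\varepsilon bL_h=4\varepsilon rhb^h\le b^h/2$ canonical turns.

Now fix one shortest derivable walk for each pair, in order of increasing $d$. It can be chosen as an edge, or as the concatenation of two walks fixed earlier. A concatenation creates at most one new turn, and there are at most $3|T|$ concatenations. Hence $3|T|\ge(k/2)(b^h/2)$. ∎

*Proof of Theorem 2(b).* For $\varepsilon\ge m^{-1/25}$, take the largest $h$ allowed by the second condition in (1), and $r=\lfloor1/(8h\varepsilon)\rfloor$. Then $h=\Theta(\kappa)$ and $h\le\log\log m\le\varepsilon^{-1/2}$. So $r\ge\varepsilon^{-1/4}$ for large $m$, and Lemma 11 applies. For smaller $\varepsilon$ we have $\kappa=O(1)$, and monotonicity gives $\tau(m,\varepsilon)\ge\tau(m,m^{-1/25})\ge m^{1+\Omega(1)}$. ∎

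Taking $r=2$ and $h=\lfloor1/(16\varepsilon)\rfloor$ also gives $\tau(m,\varepsilon)\ge m\,2^{\Omega(1/\varepsilon)}$ for every small fixed $\varepsilon$ and large $m$.

## 5. Conclusion

At any fixed accuracy, the triangle decomposition used by multicut solvers can express the cycle bound in near-linear space. For $\varepsilon\le(\log\log m)^{-2}$ we have determined the overhead up to the constant in its exponent.

Two questions remain. We do not know whether the exponent of $\log m$ must grow like $\log(1/\varepsilon)$ for constant $\varepsilon$. We also do not know how fast the triangles can be found. Our constants are far too large for practice, but the proof suggests a separation strategy: keep a pool of sampled chords at all length scales, and search for short cycles through them.

## 6. Appendix: Proof of Lemma 6

### 6.1. Lengths, Intervals and Prices

Fix a routing of $D$ in $g$ by simple paths $P$ with weights $w_P$. Put
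$$\ell_0(e)=(q^0_e+\varepsilon/m)/g_e .$$
Call $\ell'\ge0$ *admissible* if the numbers $g_e\ell'(e)$ are multiples of $\gamma/m$ with sum at most $2\gamma$. There are at most $\binom{3m}{m}\le8^m$ admissible vectors. If $\|q-q^0\|_1\le\gamma$, then $q/g\le\ell_0+\ell'$ for one of them.

Write $\mathrm{vol}=\langle g,\ell_0\rangle\in[1,1+\varepsilon]$. It suffices to find $\mathcal C$ such that
$$F_{\mathcal C}(\ell_0+\ell')\le(1+O(\varepsilon))\,\mathrm{vol}\qquad\text{for all admissible }\ell'.\tag{2}$$
This statement is homogeneous. We rescale all lengths, and $\mathrm{vol}$ with them, so that $1\le\ell_0(e)\le m^{O(1)}$. Then $\langle g,\ell'\rangle\le2\gamma\,\mathrm{vol}$. Write $\ell=\ell_0+\ell'$ and $|P|=\ell_0(P)$.

Fix an integer $S=O(\log m)$, independent of $q^0$, with $10^S\ge(K+1)|P|$ for all $P$. Set
$$A=2\kappa\lceil\log_{10}(1/\varepsilon)\rceil+\lceil\log S\rceil,\qquad H=2A+\lceil\log(2K/\varepsilon)\rceil,\qquad\beta=10^{2A+2}\,13^H\,5^\kappa,$$
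$$\zeta=\frac{\varepsilon}{14K2^H},\qquad\Lambda=\frac{2(K+1)^2}{\zeta^2},\qquad\delta=\frac{\varepsilon}{K\Lambda}.$$
Both $A$ and $H$ are $O(\kappa\log(1/\varepsilon))$. Hence $\beta$ and $1/\delta$ are $(1/\varepsilon)^{O(\kappa)}$.

Identify $P$ with the segment $[0,|P|]$, placing its nodes according to $\ell_0$. The *core* of an interval $I=[x,y]$ of $P$ is the subpath formed by the nodes in $I$. Let $\sigma$ be the measure on the intervals of all paths with density
$$\frac{w_P\,dx\,dy}{y-x}\qquad(y-x\ge1).$$
Its total mass is at most $\sum_Pw_P|P|\ln|P|\le3S\,\mathrm{vol}$. If the mass is zero, all paths are single edges and (2) is immediate.

The chords are chosen in *stages*, as sets $\mathcal C_1,\dots,\mathcal C_S$ with union $\mathcal C$. For fixed $\ell'$, let $p_s(uv)$ be the least cost of a route for $uv$ that uses only chords of stages at most $s$. Here an edge $e$ costs $\ell(e)$, a raw path $Q$ costs $K\ell(Q)$, and a chord $u'v'$ of stage $t$ costs $p_{t-1}(u'v')$. Expanding the chords recursively gives a solution of the system in Section 3.2. Therefore
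$$F_{\mathcal C}(\ell)\le\sum_{uv}D_{uv}\,p_S(uv).\tag{3}$$

### 6.2. Sampling the Chords

The next lemma assigns to each node $v$ some stages, called its *events*. Put $\eta_s(v)=10^{t-s}$, where $t$ is the last event of $v$ with $t\le s$. Put $\eta_s(v)=0$ if there is none.

**Lemma 12.** *There are sets $\mathcal C_1,\dots,\mathcal C_S$, each of size $m(1/\varepsilon)^{O(\kappa)}$, with the following property. For every admissible $\ell'$ one can assign fewer than $\kappa$ events to each node, and declare a set of intervals of $\sigma$-measure at most $\delta\,\mathrm{vol}$ to be* failing, *so that the following holds.*

*Let the core of a non-failing interval have distinct ends $u,v$. Suppose that $s$ is an event of neither, and that $p_{s-1}(uv)\le4\cdot10^s$. Then $uv$ has a route with at most $2\cdot5^\kappa$ items, with chords of stages at most $s$, and of cost at most*
$$p_{s-1}(uv)+32\cdot10^s\bigl(\eta_s(u)+\eta_s(v)\bigr).$$

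*Proof.* At each stage draw $N$ independent intervals from the normalized measure $\sigma$, with $N$ chosen below. Let $\mathcal C_s$ consist of the pairs of distinct ends of their cores. These sets do not depend on $\ell'$. Now fix $\ell'$. Call an interval *eligible* at stage $s$ if its core has distinct ends $u,v$ and $p_{s-1}(uv)\le4\cdot10^s$.

**Centres.** Each node $v$ has a *rank*, initially zero. For each $i$ up to its rank, it has a centre $\pi_i(v)$ in a set $V_i\subseteq V$ and an *access route* to that centre. Initially $V_0=V$, $\pi_0(v)=v$, and the other sets $V_i$ are empty. Put
$$n_i=(n/\varepsilon)\,\varepsilon^{2^i},\qquad\Delta_i=\frac{Sn}{\varepsilon n_i}.$$

At stage $s$, do the following for all $i$ at once, using the state before that stage.

1. Form a graph on $V_i$. It has an edge $\pi_i(u)\pi_i(v)$ for each eligible sample of this stage whose core has ends $u,v$ of rank at least $i$. Loops are allowed.
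2. Call a centre *crowded* if it has more than $\Delta_i$ neighbours. Choose a maximal set of crowded centres with pairwise disjoint neighbourhoods, and add it to $V_{i+1}$.
3. Give an event to each node $v$ of rank $i$ for which $\pi_i(v)$ is crowded, and raise its rank by one. Let $\pi_{i+1}(v)$ be a chosen centre that shares a neighbour with $\pi_i(v)$.

If $|V_i|\le n_i$ throughout, then $|V_{i+1}|\le Sn_i/\Delta_i=n_{i+1}$ throughout. Since $n_0=n$ and $n_\kappa<1$, each node has fewer than $\kappa$ events.

The new access route in step 3 goes to $\pi_i(v)$ and then follows two edges of the graph on $V_i$. It consists of five earlier access routes of rank $i$ and two eligible chords. By induction, an access route of rank $i$ has at most $(5^i-1)/2$ items. One created at stage $s$ costs at most
$$5\cdot16\cdot10^{s-1}+2\cdot4\cdot10^s=16\cdot10^s .$$
Thus, after stage $s$, every access route of $v$ costs at most $16\cdot10^s\eta_s(v)$.

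**Replacement.** Call an eligible interval *calm* if neither end $u,v$ of its core has an event at stage $s$. Let $i$ be the smaller of their ranks. The *type* of the interval is $(i,\{\pi_i(u),\pi_i(v)\})$. Its *value* is $p_{s-1}(uv)$ plus the costs of the two access routes of rank $i$.

An end of rank $i$ has a centre that is not crowded. So the calm samples have at most
$$B=\Bigl\lceil\sum_{i<\kappa}n_i\Delta_i\Bigr\rceil=\lceil\kappa Sn/\varepsilon\rceil$$
types. Keep one calm sample of least value for each type. An interval *fails at stage $s$* if it is calm and no kept sample has the same type and no larger value. It is failing if it fails at some stage.

For a calm non-failing interval, let $u'v'$ be the chord of the corresponding kept sample, and take the route
$$u\to\pi_i(u)\to u'\to v'\to\pi_i(v)\to v .$$
It has at most $2\cdot5^\kappa$ items. Its cost is at most $p_{s-1}(uv)$ plus twice the access costs of $u$ and $v$, as required.

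**Few intervals fail.** Condition on the earlier stages. The set failing at stage $s$ is determined by the set of nodes with an event and by the kept samples. It contains no sample of this stage.

Fix a set of nodes and at most $B$ sample indices. The set of intervals that they determine is independent of the other samples. If its normalized measure exceeds $\delta/(3S^2)$, the other samples all miss it with probability at most $\exp(-(N-B)\delta/(3S^2))$.

Take a union bound over these choices, the stages and the admissible $\ell'$. The probability that some failing set is this large is at most
$$S\,8^m\,2^n\,(N+1)^B\exp\bigl(-(N-B)\delta/(3S^2)\bigr).$$
This is below one for some $N=m(1/\varepsilon)^{O(\kappa)}$. Summing over the stages, the failing intervals then have $\sigma$-measure at most $\delta\,\mathrm{vol}$ for every $\ell'$. ∎

### 6.3. Covering One Path

Fix these chords, an admissible $\ell'$ and a path $P$. We first pay in advance for the parts of $P$ on which $\ell'$ or the failures are concentrated. This keeps their effect from growing from scale to scale.

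Spread $\ell'(e)$ uniformly along each edge $e$, so that $\ell'$ becomes a measure on $P$. Define
$$\varphi(x)=\int\frac{\mathbf 1\{[x,y]\text{ is failing}\}}{y-x}\,dy,\qquad\nu=K\ell'+\Lambda\varphi(x)\,dx .$$
Let $Z$ be the union of all intervals $J$ with $\nu(J)>|J|$. By continuity, $Z$ is open in $P$. Every compact subset of $Z$ is covered by finitely many such intervals, and a minimal cover contains each point at most twice. Hence
$$|Z|\le2\nu(P).\tag{4}$$

Define two measures on $P$ by
$$\mu(J)=|J|+K|J\cap Z|,\qquad R(J)=K|J\cap Z|+K\ell'(J).$$
An interval $J\not\subseteq Z$ has $\nu(J)\le|J|$. In particular $K\ell'(J)\le|J|$, so
$$\ell(\operatorname{core}J)+R(J)\le3\mu(J).\tag{5}$$
Its failing subintervals, viewed as points of the plane, have area at most $|J|\int_J\varphi\le|J|^2/\Lambda$. Since $\mu$ has density at most $K+1$, for $|J|>0$ this gives
$$(\mu\times\mu)\{(x,y):[x,y]\subseteq J\text{ is failing}\}<\zeta^2\mu(J)^2.\tag{6}$$

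A route for an interval means a route for the ends of its core. Its *excess* is its cost minus the $\ell$-length of the core. If an interval is divided into $z$ subintervals, their routes can be joined by at most $z-1$ edges of $P$, and the excesses add.

Using the core of $J$ as a raw path has excess at most $R(J)+K|J\setminus Z|$. Call $J$ *free* if it lies in $Z$ or its core has at most one edge. A free interval has a route with at most one item and excess at most $R(J)$.

For a point $x$ inside an edge, let $\eta_s(x)$ be the larger of the values at the ends of that edge. Call a point *quiet* at stage $s$ if $\eta_s(x)\le\varepsilon$, and put $\bar\eta_s=\min\{\eta_s,\varepsilon\}$. Each point is affected by fewer than $2\kappa$ events. It is therefore quiet at all but at most $A$ stages. Summing a geometric series after each event also gives
$$\sum_s\bar\eta_s(x)\le3A\varepsilon.\tag{7}$$

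Call an interval $J$ *usable at stage $s$* if it is non-failing, $\mu(J)\le10^s$, and both its endpoints are quiet at stage $s$.

**Lemma 13.** *Let $1\le j\le S$. Every interval of $\mu$-measure at most $10^j$ can be divided into at most $2\cdot13^H$ intervals of the following kinds:*

(i) *free intervals;*

(ii) *intervals $J$ that are usable at a stage $s\le j$ with $\mu(J)\ge10^{s-1}$;*

(iii) *remaining intervals, of total $\mu$-measure at most $(\varepsilon/K)10^j$.*

*Proof.* All measures in this proof refer to $\mu$. We process the interval recursively for $H$ levels, starting at stage $j$ and lowering the stage by one at each level. Consider an interval $L$ at stage $s$, so that $\mu(L)\le10^s$. If it is free, stop. Otherwise $s\ge1$ and $L\not\subseteq Z$.

Let $W$ be the set of points of $L$ that are quiet at stage $s$. If $\mu(W)<2\zeta10^s$, *mark* all of $W$. Otherwise mark its first and last portions $W_-$ and $W_+$, each of measure $\zeta10^s$, and let $M$ be the interval between them.

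- If $\mu(M)>10^{s-1}$, then (6) gives $x\in W_-$ and $y\in W_+$ with $[x,y]$ non-failing. Output $[x,y]$, which is of kind (ii).
- Otherwise make $M$ the *special child* of $L$.

What is left of $L$ consists of at most two intervals. Divide it into at most twelve *ordinary children*, each of measure at most $10^{s-1}$. Up to a null set, every point of an ordinary child that is quiet at stage $s$ has been marked.

The intervals left after $H$ levels are those of kind (iii), and the bound on the number of intervals follows. The marked points have measure at most
$$\sum_{t<H}13^t\cdot2\zeta10^{j-t}\le7\cdot2^H\zeta10^j=\frac{\varepsilon}{2K}10^j .$$
If a remaining interval was reached by more than $A$ ordinary steps, each of its points is quiet at one of those stages. Almost all its points are therefore marked. At most $2^H12^A$ remaining intervals were reached by at most $A$ ordinary steps. Their total measure is at most
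$$2^H12^A10^{j-H}\le\frac{\varepsilon}{2K}10^j .\qquad∎$$

### 6.4. Summing over the Scales

Using Lemma 13 alone would lose $O(\varepsilon)$ at each of logarithmically many scales. We avoid this by first trying a random scale, and invoking the lemma only where that attempt does not succeed. With $C=12000$, put
$$f_i(x)=\frac CA\sum_{1\le s<i-A}\bar\eta_s(x)+\frac{Ci\varepsilon}{S}\qquad(1\le i\le S).$$
These functions increase with $i$. By (7), $f_i\le4C\varepsilon\le1$.

**Lemma 14.** *Let $1\le i\le S$. Every interval $I$ with $\mu(I)\le10^i$ has a route with chords of stages below $i$ and with excess at most $R(I)+\int_If_i\,d\mu$.*

*Proof.* Use induction on $i$. For $i\le2A$ the core has at most $10^{2A}\le\beta$ edges, and we use these edges. So let $i>2A$. By induction we may assume $\mu(I)>10^{i-1}$.

**Usable intervals.** Let $J=[x,y]$ be usable at a stage $s<i$. We claim that it has a route with at most $2\cdot5^\kappa$ items, with chords of stages at most $s$, and with excess at most
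$$R(J)+\int_Jf_s\,d\mu+32\cdot10^s\bigl(\bar\eta_s(x)+\bar\eta_s(y)\bigr).\tag{8}$$
This is clear if $J$ is free. Otherwise let $u,v$ be the ends of its core. The induction hypothesis and (5) give
$$p_{s-1}(uv)\le\ell(\operatorname{core}J)+R(J)+\int_Jf_s\,d\mu\le4\cdot10^s .$$
Since $x$ and $y$ are quiet, $s$ is an event of neither $u$ nor $v$. Lemma 12 gives (8).

**A random scale.** Choose $j$ uniformly from $\{i-2A,\dots,i-A-1\}$. Divide $I$ into blocks of equal $\mu$-measure, lying between $10^j/4$ and $10^j/2$. Choose a cut point in each block, independently and with distribution proportional to $\mu$. The cut points divide $I$ into at most $5\cdot10^{2A}$ pieces, each of $\mu$-measure at most $10^j$.

Accept a piece between two cut points if it is free or usable at stage $j$. Apply Lemma 13 to all other pieces, including the two end pieces. Route usable intervals by (8), free intervals by at most one item, and remaining intervals by raw paths. Together with the joining edges, the number of items is at most
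$$5\cdot10^{2A}\cdot2\cdot13^H\cdot3\cdot5^\kappa\le\beta .$$

**Excess.** The excess is at most $R(I)+\int_If_{i-A}\,d\mu+X$. Here $X$ collects the last terms of (8) and the terms $K|J\setminus Z|$ of the remaining intervals.

In a rejected piece, an interval $J$ of kind (ii) contributes at most $640\varepsilon\mu(J)$ to $X$. The intervals of kind (iii) contribute at most $\varepsilon10^j$ together. So a rejected piece contributes at most $641\varepsilon10^j$. If one of its cut points $x$ is not quiet, then $\varepsilon=\bar\eta_j(x)$. Writing $Y$ for the number of pieces between cut points that are failing and not free, we obtain
$$X\le641\cdot10^j\Bigl(2\sum_{\text{cut points }x}\bar\eta_j(x)+\varepsilon Y+2\varepsilon\Bigr).$$

Condition on $j$. The sum over the cut points has expectation at most $4\cdot10^{-j}\int_I\bar\eta_j\,d\mu$. If two adjacent blocks lie in $Z$, the piece between their cut points is free. Otherwise (6) shows that it is failing with probability at most $4\zeta^2$. Hence $\mathbb E[Y\mid j]\le16\zeta^2\,10^{-j}\mu(I)$.

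Finally, $10^j\le10^{-A}\mu(I)$, and both $\zeta^2$ and $10^{-A}$ are at most $1/S$. Averaging over $j$ gives
$$\mathbb E X\le\frac{5128}{A}\sum_{j=i-2A}^{i-A-1}\int_I\bar\eta_j\,d\mu+\frac{11538\,\varepsilon}{S}\mu(I)\le\int_I(f_i-f_{i-A})\,d\mu .$$
Some outcome is no worse than this expectation. ∎

*Proof of Lemma 6.* Write $Z_P,\nu_P,\mu_P,R_P$ for the objects of the path $P$. By Lemma 12 and admissibility,
$$\sum_Pw_P\nu_P(P)\le(2K\gamma+\Lambda\delta)\,\mathrm{vol}=\frac{3\varepsilon}{K}\mathrm{vol}.$$
With (4), this gives
$$\sum_Pw_PR_P(P)\le8\varepsilon\,\mathrm{vol},\qquad\sum_Pw_P\mu_P(P)\le(1+6\varepsilon)\,\mathrm{vol}.$$
Each path satisfies $\mu_P(P)\le10^S$, so Lemma 14 applies to it with $i=S$. By (3),
$$F_{\mathcal C}(\ell)\le\sum_Pw_P\bigl(\ell(P)+R_P(P)+4C\varepsilon\,\mu_P(P)\bigr)\le(1+O(\varepsilon))\,\mathrm{vol}.$$
This is (2), and $|\mathcal C|\le SN\le m(1/\varepsilon)^{O(\kappa)}$. ∎
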